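\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb E}
\def\R{\mathbb R}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Posterior Consistency of Multi-way Factorization Machines\\
via a Triangular Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the posterior consistency theorem of
Yurochkin, Nguyen and Vasiloglou for multi-way factorization machines. Once the
interactions are sorted by depth, a factor matrix that reproduces their
coefficients can be written down one column at a time, with no elimination of
variables or genericity argument. Concentration of the posterior then follows
from the law of large numbers for a single Gram matrix, so Schwartz's theorem is
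not needed either. The argument also shows that the posterior concentrates
exponentially fast on $L^2$ neighborhoods of the true regression function.
\end{abstract}

\section{Introduction}
A central difficulty in regression with interacting predictors is the number of
candidates: $D$ variables give rise to $2^D-1$ interactions. A practical model
has to select a few of them and let their coefficients share parameters. It then
becomes necessary to check that this sharing does not prevent the model from
learning the truth.

The Multi-way interacting Factorization Machine (MiFM) of
\citet{yurochkin2017} selects $J$ interactions through a prior on hypergraphs
and generates all of their coefficients from one $D\times K$ matrix. The main
theorem of that paper says that the posterior is weakly consistent as soon as
$K$ reaches a threshold $K_0<J$. The obstacle to proving it is that interactions
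overlap, so that adjusting the matrix to fit one coefficient may spoil another.
The original proof works with the \emph{rows} of the matrix, and has to keep a
sequence of linear systems nondegenerate while solving them.

In this note we work with the \emph{columns}. A column that vanishes outside a
set $S$ affects only the interactions contained in $S$. If the deepest
interactions are fitted first, each new column therefore corrects one
coefficient and leaves all the earlier ones alone.

The note makes three contributions: (i) an explicit solution of the coefficient
equations, obtained by an induction of a few lines, which replaces both lemmas
of the original proof and its genericity step; (ii) a direct bound on the
posterior, for which the strong law of large numbers is the only limit theorem
required; and (iii) a proof of the theorem in its entirety, including the strict
inequality $K_0<J$, vanishing coefficients and repeated interactions.

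Earlier work is reviewed in Section~\ref{bg}. Section~\ref{model} specifies the
model and states the results, and Section~\ref{dis} compares the two proofs.
Complete proofs are in the Supplement.

\section{Background and related work}
\label{bg}
For $x\in\R^D$ and $S\subseteq\{1,\ldots,D\}$ write $x^S=\prod_{i\in S}x_i$. An
\emph{interaction} is one of the $2^D-1$ nonempty sets $S$, and its \emph{depth}
is $|S|$. We are concerned with regression functions that are linear
combinations of the monomials $x^S$.

\subsection{Factorization Machines}
Factorization Machines \citep{rendle2010} include every interaction up to a
given depth and impose a low rank structure on the coefficients. In the MiFM a
single matrix $V\in\R^{D\times K}$, $K\geq1$, serves all depths, and the
coefficient of $x^S$ is
\begin{equation}
\label{coef}
c_S(V):=\sum_{k=1}^K\prod_{i\in S}v_{ik}.
\end{equation}
It is folklore that the rank of a tensor is at most its number of nonzero
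entries: one spends a rank one term on each entry. In \eqref{coef} such terms
interfere, because one interaction may contain another. We deal with this by
using the triangularity of set inclusion, the familiar fact behind M\"obius
inversion \citep{rota1964}.

\subsection{Consistency of posterior distributions}
The usual tool is the theorem of \citet{schwartz1965}: if the data are i.i.d.\
from $P^*$ and the prior satisfies $\Pi(\mathrm{KL}(P^*\|P)<\epsilon)>0$ for all
$\epsilon>0$, then the posterior probability of each weak neighborhood of $P^*$
tends to one almost surely. To verify its hypothesis, \citet{yurochkin2017}
first solve the coefficient equations for interactions with a common variable,
by the Rouch\'e--Capelli theorem. They then eliminate variables in order of
minimal degree while maintaining a linear independence condition, and finally
use the almost sure linear independence of random vectors. This argument, which
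its authors describe as a sketch, is the only earlier proof known to us.
Schwartz's theorem is also used for other factorized interaction models by
\citet{ferrari2021} and \citet{tsukamoto2026}.

The probabilistic ideas in our proof are classical. Consistency in parametric
models was studied by \citet{berk1970}, and in the normal linear model by
\citet{halpern1974}. \citet{choi2008} review the method of bounding the
numerator and denominator of Bayes' formula separately, and give a criterion
based on a uniform law of large numbers. Comparing empirical and population
norms through a Gram matrix is standard in the analysis of least squares (e.g.\
\citet{cohen2013}). We borrow these ideas, but invoke no result from these
papers.

\section{MiFM: the model and its consistency}
\label{model}

\subsection{Regression model and prior}
The parameter is $\Theta=(Z,V)$, where $Z=(Z_1,\ldots,Z_J)$ is a list of subsets
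of $\{1,\ldots,D\}$, or equivalently a binary $D\times J$ matrix. With a fixed
noise variance $\sigma>0$, the model is
\begin{equation}
\label{mifm}
Y\,|\,X=x,\Theta\ \sim\ \mathcal N(y(x,\Theta),\sigma),\qquad
y(x,\Theta):=\sum_{j=1}^J c_{Z_j}(V)\,x^{Z_j}.
\end{equation}
Under the prior $\Pi$, the matrices $Z$ and $V$ are independent. The first
follows the Finite Feature Model or its extension FFM$_\alpha$. Both draw the
entries one at a time, giving each of the values $0$ and $1$ a positive
conditional probability. The second has independent Gaussian entries, possibly
mixed over hyperpriors, and so has an everywhere positive density. All we use
about the prior is the resulting property
\begin{equation}
\label{support}
\Pi(Z=z,\ V\in O)>0\quad\text{for every list $z$ and every nonempty open }
O\subseteq\R^{D\times K}.
\end{equation}

\subsection{Posterior consistency}
Let $\mathcal D_N=(X_n,Y_n)_{n=1}^N$ be an i.i.d.\ sample from $P^*$, with
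expectation denoted by $\E^*$. Under $P^*$ the predictor $X$ has a Lebesgue
density $f^*(x)$, and the conditional density $f^*(y|x)$ is given by
\begin{equation}
\label{true}
Y\,|\,X=x\ \sim\ \mathcal N(y^*(x),\sigma),\qquad
y^*(x):=\sum_{j=1}^J\beta_j^*\,x^{Z_j^*}.
\end{equation}
Here the $\beta^*_j$ are arbitrary real numbers and the $Z_j^*$ are arbitrary
interactions, not necessarily distinct. The heart of the matter is that $J-1$
columns can produce $J$ prescribed coefficients.

\begin{lem}
\label{tri}
Let $S_1,\ldots,S_m$ be distinct interactions and $b_1,\ldots,b_m$ nonzero real
numbers. For each $K\geq\max(1,m-1)$ there is a matrix $V\in\R^{D\times K}$ such
that $c_{S_j}(V)=b_j$ for $j=1,\ldots,m$.
\end{lem}

This is Lemma~1 of \citet{yurochkin2017} with its implicit hypotheses written
out, and we prove it from scratch. As an illustration, for the interactions
$\{1,2,3\},\{1,2\},\{2,3\},\{3\}$ our construction gives
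\[
V=\begin{pmatrix}
b_2&0&0\\
1&1&0\\
b_1/b_2&\ b_3-b_1/b_2\ &b_4-b_3
\end{pmatrix}.
\]
The first column fits two coefficients, and each later column fits one more.

As in the original theorem, a conditional density $f(y|x)$ is identified with
the joint density $f(x,y)=f^*(x)f(y|x)$. A \emph{weak neighborhood} of the truth
is a measurable set containing
$\{f:|\int g_l\,(f-f^*)\,dx\,dy|<\delta,\ l=1,\ldots,L\}$ for some $\delta>0$
and some bounded continuous functions $g_1,\ldots,g_L$.

\begin{thm}[\citealp{yurochkin2017}]
\label{main}
Suppose that the data follow \eqref{true} and that $f^*(x)$ has bounded support.
Put $K_0=J-1$. Under the MiFM \eqref{mifm} with any positive integer
$K\geq K_0$, every weak neighborhood $U$ of $f^*(y|x)$ satisfies
\[
\Pi(U\,|\,\mathcal D_N)\to1\quad\text{$P^*$-almost surely as }N\to\infty .
\]
\end{thm}

The original statement asks for some $K_0<J$, and $J-1$ is such a value. The
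proof is in Section~\ref{proof}. Section~\ref{compl} shows that our two
conventions, that $K\geq1$ and that true interactions are nonempty, are needed
for the statement to be true.

\section{Discussion}
\label{dis}
We have reproved the consistency theorem for the MiFM from two observations:
the coefficient equations are triangular in suitably supported columns of $V$,
and all residuals of the model lie in one finite-dimensional space.

The first observation removes the auxiliary lemma, the determinants, the
elimination order and the linear independence that had to survive each
elimination. A reader who accepts Schwartz's theorem, as the original proof
does, needs only Lemma~\ref{tri} and Step~1 below, because the quantity $\Delta$
treated there equals $2\sigma\,\mathrm{KL}(P^*\|P_\Theta)$. The second
observation removes Schwartz's theorem as well, together with the tests on which
it rests. It gives concentration of the regression function in $L^2$ and of the
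density in $L^1$, and uses bounded support only to ensure that
$\E^*(X^S)^2<\infty$ for all $S$.

We do not claim that $J-1$ is the least possible threshold. Determining the
least $K$ for a given hypergraph would be of interest.

\appendix
\section{Supplementary material}
Section~\ref{proof} contains the whole proof of the theorem.
Section~\ref{compl} collects remarks on its scope, none of which is needed for
the proof.

\subsection{Proof of Theorem \ref{main}}
\label{proof}
We begin by constructing the factor matrix.

\begin{proof}[Proof of Lemma \ref{tri}]
Zero columns contribute nothing, so we may take $K=\max(1,m-1)$. Sort the sets
so that $|S_1|\geq\cdots\geq|S_m|$. Since they are distinct, none is contained
in a later one. We use induction on $m$.

For $m=1$, take a column of ones and replace one entry indexed by $S_1$ with
$b_1$.

For $m=2$, take such a column for $S_2$ and $b_2$. It has no zero entry, so by
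rescaling an entry indexed by $S_1\setminus S_2$ we can make its product over
$S_1$ equal to $b_1$. Its product over $S_2$ remains $b_2$.

For $m\geq3$, let $V'$, with $m-2$ columns, solve the first $m-1$ equations.
Append the indicator vector of $S_m$, with one of its ones replaced by
$b_m-c_{S_m}(V')$. The last equation now holds. The earlier ones still hold,
because each earlier set contains an index outside $S_m$, where the new column
is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define
\[
\Delta(\Theta):=\E^*\big(y(X,\Theta)-y^*(X)\big)^2,\qquad
R_N(\Theta):=\frac1N\sum_{n=1}^N\big(Y_n-y(X_n,\Theta)\big)^2 .
\]
The $\mathcal N(0,\sigma)$ density $\varphi$ satisfies
$\int|\varphi(y-a)-\varphi(y-b)|\,dy\leq\|\varphi'\|_1|a-b|$. Averaging over
$X$ shows that the joint densities satisfy
$\|f_\Theta-f^*\|_1\leq\|\varphi'\|_1\sqrt{\Delta(\Theta)}$. Every weak
neighborhood contains an $L^1$ ball around $f^*$, so it suffices to prove that
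$\Pi(\Delta\geq2\epsilon\,|\,\mathcal D_N)\to0$ almost surely for each
$\epsilon>0$.

\medskip\noindent\emph{Step 1: prior mass.}
Collect like terms to write $y^*(x)=\sum_{j=1}^m b_jx^{S_j}$, with $m\leq J$,
distinct $S_j$ and nonzero $b_j$. If $m=0$, let $V^0=0$ and let every $Z^0_j$ be
$\{1\}$. Otherwise let $Z^0=(S_1,\ldots,S_{m-1},S_m,\ldots,S_m)$, of length $J$,
and take $V^0$ from Lemma~\ref{tri} with $b_m$ replaced by $b_m/(J-m+1)$. In
both cases $y(\cdot,(Z^0,V^0))=y^*$. Thus $V\mapsto\Delta(Z^0,V)$ is a
polynomial that vanishes at $V^0$, and \eqref{support} gives
$\Pi(\Delta<\epsilon)>0$.

\medskip\noindent\emph{Step 2: one Gram matrix.}
Let $H$ be the finite-dimensional space of polynomials in $(x,y)$ spanned by $y$
and the monomials $x^S$. These are square integrable and $P^*$ has a density, so
$\E^*[uu']$ is an inner product on $H$. Let $\phi=(\phi_1,\ldots,\phi_r)^\top$
be an orthonormal basis. By the strong law of large numbers,
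\[
G_N:=\frac1N\sum_{n=1}^N\phi(X_n,Y_n)\phi(X_n,Y_n)^\top\to I
\quad\text{almost surely},
\]
so the operator norm $\eta_N:=\|G_N-I\|$ tends to zero. The residual
$y-y(x,\Theta)$ belongs to $H$, and hence equals $a^\top\phi$ for some
$a\in\R^r$. Then $R_N(\Theta)=a^\top G_Na$, while
$|a|^2=\E^*(Y-y(X,\Theta))^2=\sigma+\Delta(\Theta)$ by \eqref{true}. Therefore,
for all $\Theta$ simultaneously,
\begin{equation}
\label{sandwich}
(1-\eta_N)(\sigma+\Delta)\ \leq\ R_N\ \leq\ (1+\eta_N)(\sigma+\Delta).
\end{equation}

\medskip\noindent\emph{Step 3: Bayes' formula.}
The likelihood is proportional to $e^{-NR_N/(2\sigma)}$. Once $\eta_N<1$,
\eqref{sandwich} gives
\[
\Pi(\Delta\geq2\epsilon\,|\,\mathcal D_N)
\leq\frac{\int_{\Delta\geq2\epsilon}e^{-NR_N/(2\sigma)}\,d\Pi}
         {\int_{\Delta<\epsilon}e^{-NR_N/(2\sigma)}\,d\Pi}
\leq\frac{\exp\big\{-\frac N{2\sigma}
 \big[(1-\eta_N)(\sigma+2\epsilon)-(1+\eta_N)(\sigma+\epsilon)\big]\big\}}
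 {\Pi(\Delta<\epsilon)} .
\]
The last denominator is a positive constant by Step~1, and the square bracket
tends to $\epsilon$ by Step~2. Almost surely, the bound therefore tends to zero
exponentially fast.
\end{proof}

\subsection{Analyzing the scope of the theorem}
\label{compl}

\paragraph{The two conventions}
If $K=0$ were allowed, the model would contain only the zero function and the
case $J=1$ would fail. If empty sets were allowed in \eqref{true}, we could take
$y^*\equiv1/2$, whereas the constant term
$y(0,\Theta)=K\cdot\#\{j:Z_j=\emptyset\}$ is always an integer. Suppose that
$f_{\Theta_t}\to f^*$ weakly along some sequence. The characteristic functions
of $Y$ then show that $y(X,\Theta_t)\to1/2$ in probability. Since $X$ has a
density, convergence in probability defines a Hausdorff vector topology on the
span of the $x^S$, and in finite dimension this must be coefficientwise
convergence. Integers would then converge to $1/2$. Hence some weak neighborhood
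of $f^*$ contains no model density, and has posterior probability zero.

\paragraph{Linear terms and unknown variance}
The original theorem omits the terms $w_0+\sum_iw_ix_i$ and treats the noise
variance as fixed. Both can be restored, with independent priors having positive
densities. For the linear terms, Step~1 takes $w_0=y^*(0)$ and $w_i=0$ for
$i\geq1$, and nothing else changes. The truth may then have an intercept. If the
model variance $\tau$ is unknown, the likelihood is proportional to
$e^{-NT_N/2}$, where $T_N=\log(\tau/\sigma)+R_N/\tau$. Put
\[
\ell:=2\,\mathrm{KL}(P^*\|P_{\Theta,\tau})
=\log(\tau/\sigma)+(\sigma+\Delta)/\tau-1 .
\]
From \eqref{sandwich} and $\log(\sigma/\tau)\leq\sigma/(2\tau)$ we get
$|T_N-(1+\ell)|\leq\eta_N(\sigma+\Delta)/\tau\leq2\eta_N(1+\ell)$. This is
\eqref{sandwich} with $(T_N,1,\ell,2\eta_N)$ in place of
$(R_N,\sigma,\Delta,\eta_N)$. Step~1 and continuity at $\tau=\sigma$ give
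$\Pi(\ell<\epsilon)>0$, so Step~3 yields
$\Pi(\ell\geq2\epsilon\,|\,\mathcal D_N)\to0$. Consistency follows from
Pinsker's inequality $\|f_{\Theta,\tau}-f^*\|_1\leq\sqrt\ell$.

\paragraph{Smaller $K$ for sparse hypergraphs}
In a remark outside their theorem, \citet{yurochkin2017} note that their
elimination gives a smaller threshold when each variable lies in few
interactions. Their row-wise idea can be combined with Steps~2 and~3. Suppose
that the $Z_j^*$ are distinct, and that the variables are numbered so that each
is the largest element of at most $K$ of them. The reverse of their elimination
order has this property whenever $K$ is at least their threshold. Fix $\delta>0$
and assume inductively that, for some choice of rows $1,\ldots,i-1$ of $V$, we
have $|c_{Z_j^*}(V)-\beta_j^*|<\delta$ whenever $\max Z_j^*<i$. These choices
form a nonempty open set. The $q\leq K$ equations $c_{Z_j^*}(V)=\beta_j^*$ with
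$\max Z_j^*=i$ are linear in row $i$, with matrix
$(\prod_{l\in Z_j^*\setminus\{i\}}v_{lk})_{j,k}$. Its leading $q\times q$ minor
is a nonzero polynomial, because its $q!$ terms are distinct monomials. The
minor is therefore nonzero somewhere in the open set, and there we solve for
row $i$. At $i=D$ all coefficients are within $\delta$ of their targets. As
$\delta$ is arbitrary, \eqref{support} gives $\Pi(\Delta<\epsilon)>0$, and
Steps~2 and~3 apply.

\end{document}
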